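# A Dichotomy for the Number of Transfers Needed for Near-optimal Roommate Compatibility under Metric Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every admission and every discharge can change who should share a hospital room with whom. Keeping roommates compatible therefore costs transfers. We show that there are two regimes for this cost. We consider wards with $R$ sex-separated rooms of bounded size, and scoring functions that are within a constant factor of the diameter of a room's occupants in a fixed metric space.

If the space does not contain arbitrarily long, almost straight and evenly spaced chains, a deterministic online algorithm keeps the roommate fit within a factor $1+\varepsilon$ of the optimum in every period. It needs $2^{O(1/\varepsilon)}\log R$ transfers per patient on average. The algorithm uses an exact solver for single periods and a positive lower bound on the nonzero scores. If the space does contain such chains, then for every constant $\alpha\ge1$ some instances require $R^{\Omega(1/\alpha)}$ transfers per patient for a factor $\alpha$, even when all stays are known in advance.

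For real-valued ages, the absolute age difference is of the second kind and its square root is of the first. For the square root, the bound $2^{\Theta(1/\varepsilon)}\log R$ is tight for small $\varepsilon$ and large $R$.

## 1 Introduction

Most hospital patients share a room, and their well-being depends on whom they share it with. The patient-to-room assignment problem (PRA) asks for a room for each patient in each period of their stay, subject to capacities and the separation of sexes. Brandt, Büsing and Engelhardt [1] added the compatibility of roommates as an objective. They compute the best possible roommate fit $w^{\min}$ for wards with single and double rooms, and they note that it can be attained if transfers are unlimited. In their experiments it is often attained with few or no transfers. They also find that the choice of scoring function strongly affects the runtime.

This raises the question of how many transfers a good roommate fit requires, and how the answer depends on the scoring function. For example, let patients of ages $1,\dots,2R-2$ be paired in order of age, and let two patients of ages $0$ and $2R-1$ arrive. Restoring the optimal total age difference $R$ changes every room, while putting the newcomers together almost triples it. If a room is instead scored by the square root of its age difference, pairing the newcomers costs only $O(\sqrt R)$.

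In this work, we show that such evenly spaced chains are the only obstacle among *metric* scoring functions. These are the functions that agree, up to a constant factor, with the diameter of the occupants' profiles in a metric space $X$. The space is *line-fitting* if, for every $n$, some $n$ steps cover a distance arbitrarily close to $n$ times the longest step. For a fixed scoring function and room capacities bounded by a constant $c\ge2$, we prove the following. Transfers per patient are always averaged over all patients.

1. **If $X$ is not line-fitting, logarithmically many transfers suffice** (Theorem 11). A deterministic online algorithm is within a factor $1+\varepsilon$ of the best fit in every period and makes $2^{O(1/\varepsilon)}\log R$ transfers per patient. This holds for every mix of room sizes and every feasible occupancy. The algorithm needs an exact solver for single periods and some positive lower bound on the nonzero scores, whose value does not enter the guarantees.
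2. **If $X$ is line-fitting, polynomially many transfers are necessary** (Theorem 13). For every $\alpha\ge1$ and large $R$, some instances require $R^{\Omega(1/\alpha)}$ transfers per patient for a total fit of at most $\alpha w^{\min}$, even offline.
3. **The first bound is tight** (Theorem 14). For the square root of the age difference, small $\varepsilon$ and large $R$, some instances with double rooms require $2^{\Omega(1/\varepsilon)}\log R$ transfers per patient, even offline.

Thus, if a metric scoring function admits any constant factor with $R^{o(1)}$ transfers per patient offline, then it admits every factor $1+\varepsilon$ with $O(\log R)$ transfers per patient online.

Section 2 reviews related work and Section 3 fixes the model. Section 4 introduces the two kinds of scoring functions. In Section 5, we show how to combine two assignments for one period, and in Section 6 we build the online algorithm from this operation. Section 7 contains the lower bounds, and Section 8 discusses consequences for modelling.

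## 2 Literature

PRA was formalized by Demeester et al. [4] and extended to a dynamic setting by Ceschia and Schaerf [5]. Schäfer et al. [6] take the age difference of roommates into account. Most of this literature is computational. For sex separation alone, Brandt, Büsing and Knust [3] proved that one transfer per patient suffices in double rooms. Single-room requests are treated in [2] and roommate compatibility in [1], where the single-period problem for capacities at most two is reduced to minimum-weight perfect matching.

For a full ward of double rooms, our question becomes that of maintaining a cheap perfect matching with few changes, called recourse. Matuschke et al. [9] study a two-stage version. Bhore, Filtser and Tóth [7] study insertions. For hierarchically well-separated trees, they obtain a constant factor with recourse $O(\log^3 n)$. On the line, they show that recourse $r$ forces a factor $\Omega(\log n/(r\log r))$. De Berg, Schmidt-Kraepelin and Stef [8] obtain the factor 2 on the line with recourse $O(\sqrt n)$ under insertions and deletions. They also show that sublinear recourse allows no smaller factor, and that recourse $o(\log n)$ allows no constant factor. The bounds in [7, 8] are per update, whereas ours are averages. For bipartite matching with recourse, see [10, 11]. We know of no earlier work that determines for which metrics a factor $1+\varepsilon$ can be maintained with few changes, even for pairs.

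We use several known ideas. Line-fitting spaces and the substance of Lemma 3 go back to a theorem of Laakso presented by Tyson and Wu [12]. Rebuilding levels at geometrically spaced frequencies is due to Bentley and Saxe [13], and batching of this kind is used for matchings in [10]. Setting a few points aside to make a matching robust appears in [9]. Zero-sum decompositions are a standard tool for proximity results in integer programming [14]. The tree traversal in Lemma 5 is the one behind the theorem of Sekanina and Karaganis on cubes of graphs [15]. The boxes of equal area in Lemma 12 are modelled on discrepancy theory [16].

## 3 Problem Definition

We use the model of [1]. A ward has $R\ge2$ rooms, and room $r$ has $c_r\in\{1,\dots,c\}$ beds. There are $P$ patients. Patient $p$ is female or male and needs a bed in the periods $t$ with $a_p\le t<d_p$. The ward is initially empty.

An *assignment* distributes the patients of each period over the rooms so that capacities are respected and no room holds both sexes. We assume that this is possible in every period. The set of occupants of a room, which may be empty, is its *group*.

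A scoring function gives each group $S$ a real score $w(S)\ge0$, where smaller is better. We write $f^w$ for the sum of the scores over all rooms and periods. We write $f^{\mathrm{trans}}$ for the number of times a patient changes rooms between consecutive periods. Let $w^{\min}_t$ be the smallest total score possible in period $t$. Then
$$f^w\ge w^{\min}:=\sum_t w_t^{\min}.$$
An *online* algorithm learns of each arrival and discharge only in the period in which it occurs.

**Definition 1.** Let $(X,\rho)$ be a metric space with at least two points, and let each patient $p$ have a *profile* $x_p\in X$. Profiles may coincide. A function $w$ of the profiles in a group is a *metric scoring function* on $X$ if there is an $L\ge1$ such that
$$\operatorname{diam}(S)\le w(S)\le L\operatorname{diam}(S)\qquad\text{whenever } |S|\le c.$$
Here $\operatorname{diam}(S)=\max_{p,p'\in S}\rho(x_p,x_{p'})$ and $\operatorname{diam}(\emptyset)=0$.

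Within these bounds $w$ is arbitrary, and all guarantees refer to $w$ itself. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $X$, $L$ and $c$.

## 4 Classifying scoring functions

Let $\varphi(n)$ be the smallest number such that
$$\rho(x_0,x_n)\le\varphi(n)\max_{1\le i\le n}\rho(x_{i-1},x_i)\qquad\text{for all }x_0,\dots,x_n\in X.$$
The function $\varphi$ is nondecreasing, and $1\le\varphi(n)\le n$. Cutting a chain of $mn$ steps into $m$ chains of $n$ steps shows that $\varphi(mn)\le\varphi(m)\varphi(n)$. Hence $\varphi(n)<n$ for one $n$ implies $\varphi(n)/n\to0$.

**Definition 2.** The space $X$ is *line-fitting* if $\varphi(n)=n$ for all $n$.

The definition sorts common criteria as follows.

**Absolute age difference.** An interval of real ages is line-fitting.

**Concave differences.** For any metric $\rho$ and $0<\theta<1$, the metric $\rho^\theta$ has $\varphi(2)\le2^\theta$ and is not line-fitting.

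**Classes and hierarchies.** Ultrametrics, such as age classes or a hierarchy of diagnoses, have $\varphi\equiv1$, regardless of the number of classes and levels.

**Combined criteria.** A sum of finitely many metrics satisfies $\varphi\le\sum_k\varphi_k$. It is therefore not line-fitting if none of the summands is.

The algorithm uses the geometry of $X$ only through the following inequality.

**Lemma 3** (cf. [12]). *If $X$ is not line-fitting, there are $q\in(1,2]$ and $C_0\ge1$ such that all $x_0,\dots,x_k\in X$ satisfy*
$$\rho(x_0,x_k)^q\le C_0\sum_{i=1}^k\rho(x_{i-1},x_i)^q .$$

*Proof.* Choose $m\ge2$ with $\varphi(2m)<m$, and then $q\in(1,2]$ with $C_0:=\varphi(2m)^q\le m$. We use induction on $k$. The case $k\le1$ is clear, and we may assume that all steps are positive.

Let $\Sigma$ be the sum on the right. Represent the steps by consecutive closed subintervals of $[0,\Sigma]$ of lengths $\rho(x_{i-1},x_i)^q$. For each $j=1,\dots,m-1$, mark one step that contains $j\Sigma/m$.

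The unmarked steps form at most $m$ shorter chains, each with sum at most $\Sigma/m$. By induction, the ends of each of them are at distance at most $(C_0\Sigma/m)^{1/q}\le\Sigma^{1/q}$. Each marked step also has distance at most $\Sigma^{1/q}$. So $x_0$ and $x_k$ are joined by fewer than $2m$ steps of at most this size, which gives $\rho(x_0,x_k)^q\le\varphi(2m)^q\Sigma$. ∎

## 5 Combining two room plans with few changes

In Sections 5 and 6, $w$ is a metric scoring function on a space that is not line-fitting, and $q$ is taken from Lemma 3.

We first fix the set of present patients. A *plan* $A=(A_r)_r$ distributes them over the rooms within the capacities. It may mix the sexes, and we set $w(S):=\infty$ for mixed groups. For $\lambda>0$ we define
$$W_\lambda(A):=\sum_r\min\{w(A_r),\lambda\},\qquad H_\lambda(A):=|\{r: w(A_r)>\lambda\}|,$$
$$N_\lambda(A):=\sum_r\min\{1,w(A_r)/\lambda\}^q .$$
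Thus $W_\lambda$ is the fit with scores truncated at $\lambda$, and $N_\lambda\ge H_\lambda$ is a smoothed count of the rooms whose score exceeds $\lambda$. As $\lambda$ grows, $N_\lambda$ does not increase and $\lambda^qN_\lambda$ does not decrease. We further write
$$F(\lambda):=\min_A W_\lambda(A),\qquad E_\lambda(A):=W_\lambda(A)-F(\lambda).$$

Our aim is to insert the expensive groups of one plan into another plan while keeping nearly all cheap groups of the latter. The next lemma handles the different room sizes.

**Lemma 4.** *For every finite $V\subset\mathbb Z^k$ there is an $M$ such that every finite family of vectors from $V$ with sum zero splits into families with sum zero and at most $M$ members each.*

*Proof.* Split the family into minimal nonempty families with sum zero. The multiplicity vectors of all such minimal families form an antichain in $\mathbb N_0^V$. By Dickson's lemma, every antichain in $\mathbb N_0^V$ is finite. ∎

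**Lemma 5.** *There is a constant $C_1\ge1$ with the following property. Let $A$ and $B$ be plans, let $s>0$, and let $N:=N_s(A)+N_s(B)$. Call a group heavy if its score exceeds $s$, and light otherwise. Then there are a plan $A'$ and a set $Q$ of at most $C_1N$ rooms such that*

*i) for $r\notin Q$, we have $A'_r=A_r$ and this group is light;*

*ii) in $A'$, the rooms in $Q$ hold all heavy groups of $B$, and every other group in these rooms has score at most $C_1s$.*

*Proof.* Call a room $r$ *broken* if $A_r$ is heavy or meets a heavy group of $B$, and *intact* otherwise. The two plans have at most $N$ heavy groups in total, so at most $cN$ rooms are broken. Let $\mathcal P'$ be the set of patients in light groups of $B$. A patient of $\mathcal P'$ is *loose* if their room in $A$ is broken. The set $\mathcal P'$ is partitioned in two ways: by the light groups of $B$, and by the intact groups of $A$ together with the $O(N)$ loose patients.

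Form a graph on $\mathcal P'$ by placing a spanning star on each nonempty intact group of $A$ and each nonempty light group of $B$. Give an edge $pp'$ the length $(\rho(x_p,x_{p'})/s)^q$. Since $\operatorname{diam}\le w$, each edge has length at most 1 and the total length is at most $cN$. Each component contains patients of one sex only.

*Step 1: balancing patients and rooms.* Let $\mathbf e_1,\dots,\mathbf e_c$ be the unit vectors of $\mathbb Z^c$. We create the following *items*.

| item | size | vector |
|---|---|---|
| intact group $A_r$ | $\lvert A_r\rvert$ | $\mathbf e_{c_r}$ |
| loose patient | $1$ | $0$ |
| light group $B_r$ | $-\lvert B_r\rvert$ | $-\mathbf e_{c_r}$ |

Each item of nonzero size lies in one component, and the sizes within a component sum to zero. By Lemma 4, the items of each component split into *blocks* of $O(1)$ items with total size zero. Each empty group forms a block of its own. The vector of a block is the sum of the vectors of its items. It lies in a finite set that depends only on $c$. The sum of all vectors is
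$$\mathbf z=\sum_{r:\,B_r\text{ heavy}}\mathbf e_{c_r}-\sum_{r\text{ broken}}\mathbf e_{c_r},\qquad \|\mathbf z\|_1=O(N).$$

*Select* the $O(N)$ blocks that contain a loose patient. The vectors of the other blocks have a sum of norm $O(N)$. Append $O(N)$ vectors $\pm\mathbf e_j$ to make this sum zero, and apply Lemma 4. Also select all blocks in those resulting families that contain an appended vector.

Now $O(N)$ blocks are selected, and the vectors of the unselected blocks sum to zero. So the selected vectors sum to $\mathbf z$, that is,
$$\sum_{r\text{ broken}}\mathbf e_{c_r}+\sum_{r:\,A_r\text{ selected}}\mathbf e_{c_r}=\sum_{r:\,B_r\text{ heavy}}\mathbf e_{c_r}+\sum_{r:\,B_r\text{ selected}}\mathbf e_{c_r}.\tag{1}$$

*Step 2: choosing relays.* Call a component *active* if it contains a selected block. In each active component, walk around a rooted spanning tree in depth-first order. Record each patient of even depth at the first visit, and each patient of odd depth at the last visit. Then at most three edges are traversed between consecutive records. The *position* of a patient is the length walked up to their record. Hence consecutive positions differ by at most 3, and any two patients are joined by a walk whose length is the difference of their positions.

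From each interval $[j,j+1)$, $j\in\mathbb N_0$, that contains a position, choose one patient as a *relay*. There are $O(N)$ active components and each edge is walked at most twice, so there are $O(N)$ relays in total.

In any subset of a component that contains all its relays, consecutive positions differ by at most 5. Indeed, if $(a,b)$ were a longer gap, then $(a+1,b-1)$ would contain the position of some patient, and so $(a,b)$ would contain that of a relay.

*Step 3: regrouping.* A *relay room* is an intact room whose group in $A$ is not selected and contains a relay. Let $Q$ consist of the broken rooms, the rooms of the selected groups of $A$, and the relay rooms. Then $|Q|=O(N)$, and we leave all other rooms unchanged.

The patients in $Q$ are those of the heavy groups of $B$, together with a subset $Z'$ of each active component $Z$. The set $Z'$ contains all relays of $Z$. Since blocks have total size zero and all loose patients are selected,
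$$|Z'|=\sum_{\text{selected }B_r\subseteq Z}|B_r|+\sum_{\text{relay rooms }r,\ A_r\subseteq Z}|A_r| .$$
Sort $Z'$ by position and cut it into consecutive new groups whose sizes are the nonzero terms on the right. Label each new group with the capacity $c_r$ of its term. Add the heavy groups and the selected empty groups of $B$, labelled with the capacities of their rooms in $B$. By (1), with the relay rooms added on both sides, the labels are exactly the capacities of the rooms in $Q$. We place the groups accordingly.

Each new group has one sex, and any two of its patients are joined by a walk of length at most $5c$. By Lemma 3, its score is at most $L(5cC_0)^{1/q}s$. ∎

We call $A'$ the *splice* of $A$ and $B$ at $s$. Let $C_2:=C_1^3+1$.

**Lemma 6.** *For all $\lambda\ge s$ and $\lambda'>0$, the splice satisfies*
$$N_\lambda(A')\le N_\lambda(B)+C_2(s/\lambda)^qN,\tag{2}$$
$$E_\lambda(A')\le E_\lambda(B)+E_{\lambda'}(A)+2C_2sN+sH_{\lambda'}(A).\tag{3}$$

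*Proof.* Consider the rooms outside $Q$, the heavy groups of $B$, and the other groups in $Q$. They contribute at most $(s/\lambda)^qN$, $N_\lambda(B)$ and $C_1N(C_1s/\lambda)^q$ to $N_\lambda(A')$, respectively. This gives (2). To $W_\lambda(A')$ they contribute at most $W_s(A)$, $W_\lambda(B)-W_s(B)+sN$ and $C_1^2sN$. Hence
$$W_\lambda(A')\le W_\lambda(B)+W_s(A)-W_s(B)+C_2sN.\tag{4}$$

It remains to bound $W_s(A)-W_s(B)$. If $\lambda'\ge s$, apply (4) at $\lambda'$ to the splice of $B$ and $A$. Its left side is at least $F(\lambda')$, so $W_s(A)-W_s(B)\le E_{\lambda'}(A)+C_2sN$. If $\lambda'<s$, then $W_s(A)\le W_{\lambda'}(A)+sH_{\lambda'}(A)$ and $W_s(B)\ge F(\lambda')$. In both cases (3) follows. ∎

## 6 Maintaining a near-optimal roommate fit in dynamic PRA

We divide each period into single *events*, first the discharges and then the arrivals. There are at most $2P$ events. After each of them the patients can be separated by sex, because they form a subset of the patients of one period.

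To *apply* an event to a plan, we remove the discharged patient or put the new patient into any free bed. This changes one room. It therefore changes $W_\lambda$ by at most $\lambda$, and $N_\lambda$ and $H_\lambda$ by at most 1.

The algorithm reoptimizes the few expensive rooms often and the many cheap rooms rarely. It splices the results at scores that contribute little to the total fit. We first need a stable way to find the score that separates a given number of expensive rooms from the rest.

### 6.1 Choosing the truncation levels

Let $\gamma:=(q-1)/2\in(0,1/2]$. For a nondecreasing, concave, piecewise linear function $f$ with $f(0)=0$, such as $F$ or $\lambda\mapsto W_\lambda(A)$, define the average
$$\bar f(\lambda):=\int_0^1 f(u\lambda)\,\gamma u^{\gamma-1}\,du .$$
It is nondecreasing and at most $f(\lambda)$. For $0<a\le\lambda$, integration by parts and differentiation give
$$f(\lambda)-\bar f(a)=\int_0^\lambda\min\{1,(\sigma/a)^\gamma\}f'(\sigma)\,d\sigma,\qquad \bar f'(\lambda)=\frac{\gamma\,(f(\lambda)-\bar f(\lambda))}{\lambda}.\tag{5}$$
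For a parameter $\delta>0$, let
$$G(\lambda):=\frac{(1+\gamma)(F(\lambda)-\bar F(\lambda))+\delta}{\lambda}.$$

**Lemma 7.**

*i) $G$ is continuous and strictly decreasing from $\infty$ to $0$, and $\lambda^{1+\gamma}G(\lambda)$ is nondecreasing.*

*ii) An event changes $F(\lambda)$ and $\bar F(\lambda)$ by at most $\lambda$, and $G(\lambda)$ by at most 3.*

*iii) If $W_\Lambda(B)=F(\Lambda)$ and $0<a\le\Lambda$, then*
$$N_\Lambda(B)\le G(\Lambda)\qquad\text{and}\qquad\int_a^\Lambda N_\lambda(B)\,d\lambda\le\frac2\gamma\bigl(F(\Lambda)-\bar F(a)\bigr).$$

*Proof.* By (5),
$$G(\lambda)-\frac\delta\lambda=(1+\gamma)\int_0^1u^\gamma F'(u\lambda)\,du=\frac{1+\gamma}{\lambda^{1+\gamma}}\int_0^\lambda\sigma^\gamma F'(\sigma)\,d\sigma .$$
Here $F'$ is nonnegative and nonincreasing. Also $F$ is bounded, because a sex-separated plan exists. This proves i).

For ii), apply the event, or its reverse, to a plan that minimizes $W_\lambda$. This gives the bound for $F$, and the other two follow from it.

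For iii), let $f(\lambda):=W_\lambda(B)$. By (5),
$$\frac{1+\gamma}{\gamma}\bar f'(\lambda)=\frac{(1+\gamma)(f(\lambda)-\bar f(\lambda))}{\lambda}=\sum_r\min\{1,w(B_r)/\lambda\}^{1+\gamma}\ge N_\lambda(B).$$
Both claims now follow from $\bar f\ge\bar F$ and $\bar f(\Lambda)\le f(\Lambda)=F(\Lambda)$. ∎

### 6.2 The algorithm

Let $K\ge16$ be an integer, and let $m$ be the smallest integer with $K^m\ge R$. Let $\mu>0$ be a lower bound on the nonzero scores of the instance, and set $\delta:=\mu/(m+1)$. For integer scores, as in the model of [1], we can take $\mu=1$.

The algorithm stores plans $A^0,\dots,A^m$, one per *level*. At event $\tau=1,2,\dots$, it first applies the event to each plan. Then, for $i=m,m-1,\dots,0$, it *rebuilds* level $i$ if $K^{\max\{i-2,0\}}$ divides $\tau$. All levels are also built once for the empty ward, at $\tau=0$. A rebuild of level $i$ works as follows.

1. Determine $\Lambda_i$ with $G(\Lambda_i)=K^{i-1}$, and a plan $B^i$ that minimizes $W_{\Lambda_i}$.
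2. If $i=m$, set $A^m:=B^m$, $s_m:=\Lambda_mK^{-2}$ and $\nu_m:=0$.
3. If $i<m$, choose $s_i\in I_i:=[\Lambda_iK^{-9/4},\Lambda_iK^{-2}]$ to minimize $s\,(N_s(A^{i+1})+N_s(B^i))$. Set $\nu_i:=N_{s_i}(A^{i+1})+N_{s_i}(B^i)$, and let $A^i$ be the splice of $A^{i+1}$ and $B^i$ at $s_i$.

In each period, the ward uses the plan $A^0$ obtained after all events of that period.

### 6.3 Analysis

We assume that $K$ exceeds a sufficiently large constant. The constants in $O(\cdot)$ do not depend on $K$.

Fix the moment after event $\tau$ has been processed. Let $F$, $G$ and the optimal total score $w^*$ refer to this moment. Let $\tau_i$ be the time of the last rebuild of level $i$. Then
$$\tau_m\le\dots\le\tau_0=\tau\qquad\text{and}\qquad\tau-\tau_i\le K^{i-2}.$$
The symbols $\Lambda_i,B^i,s_i,\nu_i$ refer to that rebuild, $\hat A^i$ is the plan it produced, and $F_i$ is the function $F$ at time $\tau_i$. We charge the errors of level $i$ to
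$$b_i:=F_i(\Lambda_i)-\bar F_i(\Lambda_iK^{-3})+\delta .$$
The definition of $\Lambda_i$ gives
$$\Lambda_iK^{i-1}\le2b_i.\tag{6}$$

**Lemma 8.** *For $i<m$ we have $(\Lambda_i/\Lambda_{i+1})^{1+\gamma}\ge K/4$, and in particular $\Lambda_i/\Lambda_{i+1}\ge\sqrt K/2$. Moreover, $\sum_{i=0}^mb_i=O(w^*+\mu)$.*

*Proof.* By Lemma 7 ii), $|G(\Lambda_i)-K^{i-1}|\le3K^{i-2}$. Hence $G(\Lambda_{i+1})/G(\Lambda_i)\ge K/4$, and the first claim follows from Lemma 7 i).

Replacing $F_i$ by $F$ changes $b_i$ by at most $2\Lambda_iK^{i-2}\le4b_i/K\le b_i/2$. So by (5),
$$b_i\le2\delta+2\int_0^{\Lambda_i}\min\{1,(\sigma K^3/\Lambda_i)^\gamma\}F'(\sigma)\,d\sigma .$$
Consecutive values $\Lambda_i$ differ by a factor of at least $K^{1/4}\ge2$. For fixed $\sigma$, the sum of the minima over all $i$ with $\Lambda_i\ge\sigma$ is therefore at most $12+\sum_{j\ge0}2^{-\gamma j}=O(1)$. Finally, $\int_0^\infty F'\le w^*$ and $(m+1)\delta=\mu$. ∎

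For $i<m$, let $\tilde A^{i+1}$ be the plan of level $i+1$ that was used in the rebuild at time $\tau_i$. It arises from $\hat A^{i+1}$ by at most $K^{i-1}$ events. So (2) yields
$$N_\lambda(\tilde A^{i+1})\le N_\lambda(B^{i+1})+C_2(s_{i+1}/\lambda)^q\nu_{i+1}+K^{i-1}\qquad\text{for }\lambda\ge s_{i+1}.\tag{7}$$
Since $C_1s_i\le\Lambda_i$, Lemmas 5 and 7 iii) also give, for all $i\le m$,
$$H_{\Lambda_i}(\hat A^i)\le N_{\Lambda_i}(B^i)\le K^{i-1}.\tag{8}$$

**Lemma 9.** *The plan $A^0$ separates the sexes, and its total score is at most $w^*+O((w^*+\mu)/\ln K)$.*

*Proof.* We first bound the splicing losses $\ell_i:=s_i\nu_i$. Let $i<m$ and $s\in I_i$. By Lemma 8, $s/s_{i+1}\ge K^{1/4}/2$, so $C_2(s_{i+1}/s)^{q-1}\le1/2$ for large $K$. By (6),
$$sK^i\le\Lambda_iK^{i-2}\le2b_i/K.\tag{9}$$
The choice of $s_i$ and (7) therefore give
$$\ell_i\le sN_s(B^i)+sN_s(B^{i+1})+\ell_{i+1}/2+2b_i/K .$$

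We average this inequality over $I_i$ with respect to $ds/s$, which has total mass $(\ln K)/4$. By Lemma 7 iii), $\int_{I_i}N_s(B^i)\,ds=O(b_i)$. In $\int_{I_i}N_s(B^{i+1})\,ds$, the part with $s\le\Lambda_{i+1}$ is $O(b_{i+1})$ by the same lemma. For $s>\Lambda_{i+1}$, the integrand is at most $K^i$ by (8), so this part is at most $2b_i/K$ by (9). Thus
$$\ell_i\le\ell_{i+1}/2+O\bigl((b_i+b_{i+1})/\ln K\bigr).$$
Summing over $i$ and using $\ell_m=0$ and Lemma 8, we obtain $\sum_i\ell_i=O((w^*+\mu)/\ln K)$.

Next, let $\eta_i:=W_{\Lambda_i}(\hat A^i)-F_i(\Lambda_i)$, so that $\eta_m=0$. At time $\tau_i$, Lemma 7 ii), (6) and (8) give
$$E_{\Lambda_{i+1}}(\tilde A^{i+1})\le\eta_{i+1}+2\Lambda_{i+1}K^{i-1}\le\eta_{i+1}+4b_{i+1}/K,\qquad H_{\Lambda_{i+1}}(\tilde A^{i+1})\le2K^i .$$
We apply (3) with $\lambda=\Lambda_i$ and $\lambda'=\Lambda_{i+1}$. Together with (9), this yields
$$\eta_i\le\eta_{i+1}+2C_2\ell_i+4(b_i+b_{i+1})/K .$$
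Hence $\eta_0=O((w^*+\mu)/\ln K)$.

Finally, $A^0=\hat A^0$, and $H_{\Lambda_0}(A^0)\le1/K<1$ by (8). So no score in $A^0$ exceeds $\Lambda_0$. In particular no room is mixed, and the total score equals $W_{\Lambda_0}(A^0)=F(\Lambda_0)+\eta_0\le w^*+\eta_0$. ∎

**Lemma 10.** *For $i<m$, the plans $A^i$ and $A^{i+1}$ differ in $O(K^{i+6})$ rooms.*

*Proof.* Let $u_i:=s_i^q\nu_i$. Since $\lambda^qN_\lambda$ is nondecreasing, (7) and (8) give
$$u_i\le\Lambda_i^q\bigl(N_{\Lambda_i}(\tilde A^{i+1})+N_{\Lambda_i}(B^i)\bigr)\le2\Lambda_i^qK^i+C_2u_{i+1}.$$
As $q=1+2\gamma$, Lemma 8 gives $C_2K(\Lambda_{i+1}/\Lambda_i)^q\le4C_2(2/\sqrt K)^\gamma\le1/2$ for large $K$. Downward induction from $u_m=0$ now shows $u_i\le4\Lambda_i^qK^i$. Since $s_i\ge\Lambda_iK^{-3}$ and $q\le2$, we get $\nu_i\le4K^{i+6}$.

At time $\tau_i$, the two plans differed in at most $C_1\nu_i$ rooms. Neither has been rebuilt since then, and each of the at most $K^{i-2}$ later events adds at most two differing rooms. ∎

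**Theorem 11.** *Let $w$ be a metric scoring function on a space that is not line-fitting, let all capacities be at most $c$, and let $0<\varepsilon\le1$. Given a positive lower bound on the nonzero scores, a deterministic online algorithm computes, for every feasible instance, an assignment with total score at most $(1+\varepsilon)w^{\min}_t$ in every period $t$ and with*
$$f^{\mathrm{trans}}\le2^{O(1/\varepsilon)}\,P\log R .$$

*Proof.* Choose $K=2^{O(1/\varepsilon)}$ so large that the bound of Lemma 9 is at most $w^*+\frac\varepsilon2(w^*+\mu)$. If $w^*>0$, then $w^*\ge\mu$, and the bound is at most $(1+\varepsilon)w^*$. If $w^*=0$, the bound is below $\mu$, so the total score is zero.

Consider an event, and let $j$ be the highest level rebuilt at it. If $j<m$, then $A^{j+1}$ changes in only one room. Applying Lemma 10 to the levels $0,\dots,j$ before and after the event shows that $A^0$ changes in $O(K^{j+6})$ rooms. For $j=m$ this bound holds because $R\le K^m$.

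Level $j$ is rebuilt at no more than $2PK^{2-j}$ events, and each changed room causes at most $c$ transfers. Summing over $j$ gives $f^{\mathrm{trans}}=O((m+1)K^8P)$. ∎

The theorem bounds transfers rather than runtime. For fixed $c$, a splice can be computed in polynomial time, and $\Lambda_i$ and $s_i$ are solutions of one-dimensional numerical problems. The remaining work consists of single-period problems with truncated scores. For $c=2$, these are matching problems by the reduction in [1], with all patients treated as one sex. For larger rooms they can be solved by integer programming.

Theorem 11 also applies to dynamic perfect matching. Suppose that points of $X$ are inserted and deleted in pairs, with at most $2R$ present at a time. Represent them by female patients in $R$ double rooms, and fill the other beds with male patients of a single profile. Over any sequence of at least $R$ updates, we then maintain a $(1+\varepsilon)$-approximate minimum-weight perfect matching with $2^{O(1/\varepsilon)}\log R$ changes per update on average. This covers all ultrametrics and all costs $\rho^\theta$ with $0<\theta<1$.

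## 7 Bounding the number of transfers from below

Both lower bounds use instances of the following form. Let $n=2^h$ with $h\ge2$. The ward has $R\ge n$ rooms of capacity $c\ge2$, and all patients are female. Each patient belongs to one of the *sites* $0,\dots,n$, and the periods are numbered $0,\dots,n$.

In period 0, there are $n$ *initial* patients at site 0 and $cR-n$ *permanent* patients at arbitrary sites. In each period $t\ge1$, one initial patient leaves and a new patient arrives at a site $\sigma_t\in\{1,\dots,n\}$. All other patients stay to the end. So all rooms are always full, and $P=cR+n$.

The *span* of a group is the difference between its largest and its smallest site. The *total span* of an assignment is the sum of the spans over all rooms and periods.

**Lemma 12.** *There are sites $\sigma_1,\dots,\sigma_n$ such that, for any permanent patients and any $a>0$, every assignment with total span at most $an^2$ satisfies*
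$$f^{\mathrm{trans}}+R+n\ge an\bigl(2^{h/(300ca)}-2\bigr).$$

*Proof.* For $1\le j\le h-1$, a *box of order $j$* consists of an interval $J\subseteq\{1,\dots,n\}$ of $2^j$ sites and two periods $t$ and $t+k$, where $k=n2^{-j}$. There are at least $n^2/4$ boxes of each order. A box is *good* if exactly one of $\sigma_{t+1},\dots,\sigma_{t+k}$ lies in $J$. For independent uniform sites, this has probability $(1-1/k)^{k-1}\ge1/e$. We fix sites for which at least $(h-1)n^2/(4e)$ boxes are good.

An *episode* is a room together with a maximal interval of periods in which its group stays the same. Since all rooms are full, every episode that starts after period 0 starts with an arrival or a transfer into its room. So there are at most $g:=f^{\mathrm{trans}}+R+n$ episodes.

Between the two periods of a good box, the number of patients at sites in $J$ grows by exactly one. A group entirely inside or outside $J$ contributes a multiple of $c$ to this number. Hence some episode contains exactly one of the two periods and has patients both inside and outside $J$. We charge the box to this episode.

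Consider an episode with span $x\ge1$ and a duration of $y$ periods, and put $z:=xy/n$. An interval $J$ that splits its group contains one of its patients and has a boundary within its span. So there are at most $\min\{c2^j,2x\}\le c\min\{x,2^j\}$ such intervals of size $2^j$. There are at most $2\min\{y,n2^{-j}\}$ choices for $t$. The episode is thus charged at most
$$2c\sum_j\min\{x,2^j\}\min\{y,n2^{-j}\}$$
times. In this sum, the terms with $2^j\le x$ add up to at most $2xy$, and so do the terms with $2^j\ge n/y$. There are at most $1+\log_2(2+1/z)$ other terms, each at most $xy$. So the charge is at most $12cn\,\psi(z)$, where $\psi(z):=z\log_2(2+1/z)$ and $\psi(0):=0$.

The function $\psi$ is concave and increasing, and the values $z$ of all episodes sum to at most $an$. We pad them with zeros to $g$ values and apply Jensen's inequality:
$$\frac{(h-1)n^2}{4e}\le12cn\,g\,\psi\Bigl(\frac{an}g\Bigr)=12can^2\log_2\Bigl(2+\frac g{an}\Bigr).$$
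The claim follows since $(h-1)/(48e)\ge h/300$. ∎

### 7.1 Line-fitting spaces

**Theorem 13.** *Let $w$ be a metric scoring function on a line-fitting space, and let $c\ge2$ and $\alpha\ge1$. For all sufficiently large $R$, there is a feasible instance with $R$ rooms of capacity $c$ in which every assignment with $f^w\le\alpha w^{\min}$ has*
$$f^{\mathrm{trans}}\ge P\cdot R^{1/(2400cL\alpha)} .$$

*Proof.* Let $n$ be the largest power of two with $n\le R$. Since $\varphi(n)=n$, there are points $x_0,\dots,x_n$ with longest step $\Delta>0$ and $\rho(x_0,x_n)\ge(n-\frac12)\Delta$. The triangle inequality gives
$$\tfrac12\Delta|i-j|\le\rho(x_i,x_j)\le\Delta|i-j| .$$
Take the instance of Lemma 12 with all permanent patients at site 0, and give the patients at site $i$ the profile $x_i$.

Filling the rooms in order of the sites gives spans that sum to at most $n$ in each period. Hence $w_t^{\min}\le L\Delta n$. An assignment with $f^w\le\alpha w^{\min}$ therefore has total span at most $2\alpha Ln(n+1)\le4\alpha Ln^2$. Lemma 12 with $a=4\alpha L$ gives
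$$f^{\mathrm{trans}}+R+n\ge4\alpha Ln\bigl(n^{1/(1200cL\alpha)}-2\bigr).$$
Since $R<2n$ and $P\le4cn$, the claim follows for large $R$. ∎

### 7.2 Tightness of the logarithmic bound

**Theorem 14.** *Let ages be real numbers, and let the score of a double room be the square root of its age difference. There are absolute constants $\kappa,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and all $R$ that are sufficiently large in terms of $\varepsilon$. In some feasible instance with $R$ double rooms, every assignment with $f^w\le(1+\varepsilon)w^{\min}$ has*
$$f^{\mathrm{trans}}\ge2^{\kappa/\varepsilon}\,P\log R .$$

*Proof.* Let $n=2^h$ be the largest power of two with $3n\le R$. For $u=1,\dots,n$, let $2^{v(u)}$ be the largest power of two dividing $u$. We define weights $y_0,\dots,y_M$ by starting with $y_0=1$ and appending, for $u=1,\dots,n$, the *run*
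$$2^1,2^2,\dots,2^{v(u)+1},2^{v(u)},\dots,2^1,2^0 .$$
Then $M=\sum_u(2v(u)+2)<4n$, and neighbouring weights differ by a factor of two.

We call the indices $0,\dots,M$ *places*. Place 0 has age 0, and the age of place $k$ exceeds that of place $k-1$ by $(y_{k-1}+y_k)^2$. The ages can be rescaled to any interval without affecting the claim. Place 0 forms site 0, and the places of run $u$ form site $u$.

In the instance of Lemma 12, put one permanent patient at each of the places $1,\dots,M$, and all other patients of period 0 at place 0. A patient who arrives at site $u$ takes the last place of run $u$. Thus only places of weight 1 hold more than one patient. The sum $Y$ of the weights of all present patients is the same in every period. Since $\sum_u2^{v(u)}\le n(h+1)$, we have $Y=O(nh)$.

Pairing the patients in order of age joins only equal or neighbouring places. Hence $w^{\min}_t\le Y$. We claim that every pair $S$ with places $i\le j$ and span $x$ satisfies
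$$w(S)\ge y_i+y_j+x/20-2.\tag{10}$$
If $j=i$, then $y_i=1$ and $x=0$. If $j=i+1$, then $w(S)=y_i+y_j$ and $x\le1$. In both cases (10) holds. If $j\ge i+2$, then
$$w(S)^2\ge(y_i+y_{i+1})^2+(y_{j-1}+y_j)^2\ge\tfrac94(y_i^2+y_j^2)\ge\tfrac98(y_i+y_j)^2,$$
so $y_i+y_j\le\frac{19}{20}w(S)$. It remains to show $w(S)\ge x$, which is clear for $x\le1$. For $x\ge2$, there are $x-1$ consecutive complete runs between the two places. One of them has a largest weight $2^{v(u)+1}\ge x$, so the age difference is at least $x^2$. This proves (10).

We sum (10) over all rooms and periods and use $f^w\le(1+\varepsilon)(n+1)Y$. This bounds the total span by $20(n+1)(\varepsilon Y+2R)$. As $R<6n$, this is at most $C\varepsilon hn^2$ for an absolute constant $C$, once $h\ge1/\varepsilon$. Lemma 12 with $a=C\varepsilon h$ gives
$$f^{\mathrm{trans}}+7n\ge C\varepsilon hn\bigl(2^{1/(600C\varepsilon)}-2\bigr).$$
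Since $P\le13n$ and $h=\Theta(\log R)$, the claim follows with $\kappa=1/(1200C)$ for small $\varepsilon$. ∎

## 8 Conclusion

For metric scoring functions and bounded room sizes, one geometric property decides how many transfers a good roommate fit requires. If $\varphi(n)<n$ for some $n$, then $O(\log R)$ transfers per patient give any fixed factor $1+\varepsilon$, and discharge dates need not be known. Otherwise, every constant factor requires polynomially many transfers in the worst case, even with full knowledge of the future.

For modelling, this means that the shape of the scoring function matters even when the criterion stays the same. The absolute age difference and its square root rank all pairs of patients alike, yet they lie on different sides of the dichotomy. These statements are asymptotic, and our constants are too large for wards of usual size. A fixed finite set of profiles, such as ages in whole years, is never line-fitting, but the constants in Theorem 11 may then depend on that set.

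The bounded age difference and the pre/post-surgery score of [1] are not metric, and we have not treated single-room requests. Extending the classification to these objectives remains open.
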